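# Asymmetric Q-Learning Converges by Backward Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Q-Learning (AQL) uses the hidden state of a simulator to learn a history-state table $U$ together with a history table $Q$. Baisero, Daley and Amato [2022] state that both tables converge to their optimal values with probability 1. Their argument combines an invariant linking the tables, contraction lemmas, and two applications of an asynchronous stochastic approximation theorem. We replace all of this with one scalar lemma and one induction over histories, using only the martingale convergence theorem. The new proof allows arbitrary initial tables. It also closes a gap, since the updates do not preserve the claimed invariant. We make explicit three conventions on which the original argument relies, and show that the theorem is false without any one of them.

## 1 INTRODUCTION

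An agent trained in simulation can consult information that will be hidden from it after deployment. In partially observable reinforcement learning, *asymmetric* methods give this information to an auxiliary model, which is discarded when training ends. Asymmetric DQN [Baisero et al., 2022] is such a method. Its main theoretical support is Theorem 4.4 of that paper (AQL Optimality), which asserts that its tabular counterpart converges.

The difficulty is that AQL has two coupled tables: $Q$ selects the actions which $U$ evaluates, and $U$ supplies the targets for $Q$. The published proof tries to remove the coupling by showing that $Q$ always equals the belief average of $U$, which would reduce the $Q$ update to ordinary Q-learning. However, a single update can break this equality (Section 4.2).

In this work, we show that no such reduction is needed. The targets at a history depend only on *longer* histories. Once those have converged, each entry is a noisy running average of a convergent sequence, and so it converges too. Section 4 gives the complete proof. Section 5 and the appendix, which the proof does not use, examine the hypotheses.

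## 2 RELATED WORK

In asymmetric learning, Baisero and Amato [2022] develop history-state values for actor-critic methods, and Lambrechts et al. [2025] give finite-time bounds for asymmetric actor-critic. The only earlier argument for AQL that we know of is the original one.

In fully observable control, Tsitsiklis [1994] and Bertsekas and Tsitsiklis [1996] analyze Q-learning by stochastic approximation; Regehr and Ayoub [2021] give an elementary account of the action-replay proof; and Vivek and Bhatnagar [2021] treat finite horizons by the ODE method. The closest proof to ours is that of Wang et al. [2022] for Monte Carlo Exploring Starts on acyclic MDPs. They argue by backward induction that greedy actions eventually become optimal, and then apply the law of large numbers. We apply their induction scheme to two coupled, bootstrapped tables with general stepsizes. Our scalar lemma, including the device of absorbing the tail of the noise series, is standard in stochastic approximation (see Kushner and Yin [2003]).

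Uneven update frequencies are known to cause oscillation in variants of policy iteration [Williams and Baird, 1993, Chen, 2026, Oliviers and Vinnicombe, 2026]. Our counterexample for infinite tables exploits the same effect.

## 3 BACKGROUND

Sections 3.1 and 3.2 fix notation. Section 3.3 describes the algorithm and the setting of the theorem.

### 3.1 POMDPS

Consider a POMDP with finite state, action and observation spaces, rewards $R(s,a)$, and discount $\gamma\in[0,1)$. The agent observes when an episode ends. Let $\mathcal H$ be the set of non-terminal histories that can occur. The *children* of $h$ are the histories $hao\in\mathcal H$.

A table $Q$ has an entry for each pair $(h,a)$ with $h\in\mathcal H$. A table $U$ has an entry for each triple $(h,s,a)$ that can occur, i.e., with $\Pr(s\mid h)>0$. All values after termination are zero.

### 3.2 VALUE FUNCTIONS AND OPERATORS

For a deterministic policy $\pi$, let $Q^\pi(h,a)$ and $U^\pi(h,s,a)$ be the expected returns from taking $a$ and then following $\pi$, given $h$ and given $(h,s)$ respectively. Define
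$$B_\pi U(h,s,a)\doteq R(s,a)+\gamma\,\mathbb E_{s',o\mid s,a}\big[U(hao,s',\pi(hao))\big],\qquad EU(h,a)\doteq\mathbb E_{s\mid h}\big[U(h,s,a)\big].$$
Let $g(Q)$ be a policy that is greedy for $Q$, with ties broken arbitrarily. The optimal policies are those that are greedy for the optimal value function $Q^*$. We write $U^*$ for their history-state value function (see (A2) below). Conditioning on the first transition, and on the state, gives
$$B_\pi U^*=U^*\ \text{ for every optimal }\pi,\qquad EU^*=Q^*. \tag{1}$$

### 3.3 ASYMMETRIC Q-LEARNING

Write $\pi_k\doteq g(Q_k)$. At iteration $k$, AQL visits a triple $(h,s,a)=(h_k,s_k,a_k)$ and uses a stepsize $\alpha_k\in[0,1]$ to change one entry of each table:
$$U_{k+1}(h,s,a)=U_k(h,s,a)+\alpha_k\big[B_{\pi_k}U_k(h,s,a)+w_k-U_k(h,s,a)\big], \tag{2}$$
$$Q_{k+1}(h,a)=Q_k(h,a)+\alpha_k\Pr(s\mid h)\big[EB_{\pi_k}U_k(h,a)+v_k-Q_k(h,a)\big]. \tag{3}$$
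These are Equations (11)–(14) of Baisero et al. [2022]. Their pseudocode updates $Q$ slightly differently, and Corollary 4.3 covers that version.

**Noise** Let $\mathcal F_k$ contain the past up to and including the choice of $(h_k,s_k,a_k)$, $\pi_k$ and $\alpha_k$. Let $\mu_k(h)$ be the largest absolute entry of $U_k$ at a child of $h$, or zero if there is no child. The terms $w_k,v_k$ are zero-mean sampling errors. We use only that, for some constant $C$,
$$\mathbb E[w_k\mid\mathcal F_k]=\mathbb E[v_k\mid\mathcal F_k]=0,\qquad \mathbb E[w_k^2+v_k^2\mid\mathcal F_k]\le C\big(1+\mu_k(h_k)^2\big). \tag{4}$$
The error of a sampled target $r+\gamma U_k(hao,s',\pi_k(hao))$ has mean zero and size at most $2\mu_k(h)$, so it satisfies (4). So does the belief average of such errors, which is the $v_k$ of the original proof.

**Conventions** The printed theorem assumes $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $Q_0=EU_0$. Its proof, which invokes Proposition 4.4 of Bertsekas and Tsitsiklis [1996], also relies on the following.

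- **(A1) The tables are finite**, i.e., episodes have bounded length. The invoked proposition concerns finite-dimensional iterates.
- **(A2) $U^*$ is well defined**, i.e., all optimal policies have the same $U^\pi$. The original treats the optimal policy as unique, which is stronger.
- **(A3) The stepsizes diverge at every entry**, i.e., $\sum_k\alpha_k\mathbf 1\{(h_k,s_k,a_k)=(h,s,a)\}=\infty$ almost surely for each triple. The invoked proposition requires divergence in each coordinate.

## 4 OPTIMALITY OF AQL

Section 4.1 treats a single entry along a single sample path. Section 4.2 proves the theorem.

### 4.1 TRACKING A TARGET

**Lemma 4.1** (Tracking)**.** *Let real sequences satisfy*
$$x_{k+1}=x_k+\beta_k(y_k+\xi_k-x_k),$$
*where $\beta_k\in[0,1]$, $\sum_k\beta_k=\infty$, and $\sum_k\beta_k\xi_k$ converges. Then $\limsup_k|x_k-c|\le\limsup_k|y_k-c|$ for every $c\in\mathbb R$.*

*Proof.* Put $\rho_k\doteq\sum_{j\ge k}\beta_j\xi_j$, which tends to zero, and $z_k\doteq x_k+\rho_k-c$. Then
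$$z_{k+1}=(1-\beta_k)z_k+\beta_k(y_k+\rho_k-c).$$
If $L>\limsup_k|y_k-c|$, it follows that $|z_{k+1}|-L\le(1-\beta_k)(|z_k|-L)$ for all $k$ from some $K$ on. Since $\prod_{k\ge K}(1-\beta_k)=0$, we get $\limsup_k|x_k-c|=\limsup_k|z_k|\le L$. □

### 4.2 INDUCTION OVER HISTORIES

**Theorem 4.2** (AQL Optimality)**.** *Assume (A1)–(A3) and $\sum_k\alpha_k^2<\infty$. For arbitrary initial tables, $U_k\to U^*$ and $Q_k\to Q^*$ with probability 1.*

*Proof.* We proceed from the longest histories to the shortest. Fix $h$, and suppose that all entries at its children converge almost surely to their optimal values. This is vacuous if $h$ has no children.

Each entry at $h$ follows the recursion of Lemma 4.1. Its target $y_k$ is $B_{\pi_k}U_k(h,s,a)$ or $EB_{\pi_k}U_k(h,a)$, and its noise $\xi_k$ is $w_k$ or $v_k$. Its weight $\beta_k\le\alpha_k$ is the coefficient in (2) or (3) when the entry is visited, and zero otherwise. By (A3), $\sum_k\beta_k=\infty$.

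*The noise series converges.* The entries at the children converge, so $\sup_k\mu_k(h)<\infty$. By (4), $\sum_k\beta_k\xi_k$ is a martingale whose conditional variances sum to at most $C\sum_k\alpha_k^2(1+\mu_k(h)^2)<\infty$. It therefore converges almost surely.[^1]

*The targets converge.* There are finitely many children and actions, so for all large $k$ the action $\pi_k(h')$ maximizes $Q^*(h',\cdot)$ at every child $h'$. Thus $\pi_k$ agrees with an optimal policy on the children, and (1) gives
$$\big|B_{\pi_k}U_k(h,s,a)-U^*(h,s,a)\big|\le\gamma\max_{h',s',a'}\big|U_k(h',s',a')-U^*(h',s',a')\big|, \tag{5}$$
where the maximum is over entries at the children (zero if there are none). The right side tends to zero. Averaging over $s$ gives $EB_{\pi_k}U_k(h,a)\to EU^*(h,a)=Q^*(h,a)$.

By Lemma 4.1, every entry at $h$ converges almost surely to its optimal value. □

[^1]: A square-integrable martingale with increments $d_k$ converges almost surely on the event $\sum_k\mathbb E[d_k^2\mid\mathcal F_k]<\infty$ [Williams, 1991, Section 12.13]. Square integrability follows from (2)–(4) by induction on $k$.

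For episodic sampling, (A3) follows from the printed stepsize conditions whenever the stepsizes are monotone.

**Corollary 4.3** (Episodic AQL)**.** *Assume (A1) and (A2). Run $\epsilon$-greedy episodes with fixed $\epsilon>0$ and deterministic nonincreasing stepsizes satisfying $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then $U_k\to U^*$ and $Q_k\to Q^*$ with probability 1. The same holds for Algorithm 3 of Baisero et al. [2022], which moves both entries toward the sampled target with weight $\alpha_k$ (proof in Appendix A.1).*

**Why Not Mutual Consistency?** The original proof asserts that $Q_k=EU_k$ for every $k$. Its Equation (31) obtains this by writing the belief average of a product as the product of the belief averages, which is not valid.

For example, take a one-step problem with one action, zero reward, and two equally likely hidden states. There is no noise, and all targets are zero. Start from the consistent tables $U_0=(1,-1)$ and $Q_0=0$. A visit to the first state gives $Q_1=0$ and $EU_1=-\alpha_0/2$.

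Dispensing with this invariant is also what shortens the proof. We need no reduction to ordinary Q-learning, no contraction lemma, no reweighting of the noise by visit probabilities, and no stochastic approximation theorem. The induction hypothesis supplies the boundedness which such theorems have to establish separately.

## 5 EVALUATION OF THE HYPOTHESES

We now check that (A1)–(A3) do not weaken the theorem unnecessarily. Each example below meets the printed hypotheses, including $Q_0=EU_0$, and violates only one convention.

**Without (A3)** Let every episode have two steps. Take $\alpha_k=1/(k+1)$ for even $k$ and $\alpha_k=0$ for odd $k$. The entries at the second step never leave their initial values.

**Without (A2)** Hide a fair bit $s$. The first action has no effect. The second is a guess of $s$, and pays 1 if correct. Take $\alpha_k=1/(k+2)$ with uniform exploration, and initialize both tables to 1 for one guess $a$ and to 0 for the other. The two $Q$ entries approach $1/2$ from opposite sides, so $a$ stays greedy. Hence $U_k$ at the first step tends to $\gamma\mathbf 1\{s=a\}$. This limit depends on the initialization, so no choice of $U^*$ makes the statement true.

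**Without (A1)** One might expect discounting to extend the theorem to episodes of unbounded length. It does not.

**Proposition 5.1** (Failure on Infinite Tables)**.** *There is a finite discounted POMDP with a unique optimal policy, and bounded tables with $Q_0=EU_0$, for which the following holds. Under uniformly random actions and $\alpha_k=1/(k+1)$, almost surely every episode ends and (A3) holds, yet $Q_k$ does not converge to $Q^*$ at the empty history (proof in Appendix A.2).*

On infinite tables, convergence is equivalent to the claimed invariant holding in the limit.

**Proposition 5.2** (Criterion for Infinite Tables)**.** *Assume (A2), (A3) and $\sum_k\alpha_k^2<\infty$. Suppose the $U_k$ are bounded by a constant, as they are for sampled targets and bounded $U_0$. Then, almost surely, $(U_k,Q_k)\to(U^*,Q^*)$ entrywise if and only if $Q_k-EU_k\to0$ entrywise (proof in Appendix A.3).*

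## 6 CONCLUSIONS

AQL converges because its targets depend only on longer histories. This reduces the optimality theorem to a scalar averaging lemma, and removes the need for consistent initialization. The same proof covers both the update equations and the pseudocode. When episodes have unbounded length, AQL can fail, and future work could ask which changes to its update rates restore convergence there.

## A PROOFS

### A.1 PROOF OF COROLLARY 4.3 (EPISODIC AQL)

*Proof.* Let episodes have length at most $L$. Fix a triple, and let $I_j$ indicate that episode $j\ge1$ visits it. Given the earlier episodes, this has probability $p_j\ge p$ for a constant $p>0$.

By monotonicity, $\sum_j\alpha_{jL}=\infty$, and the sum in (A3) is at least $\sum_j\alpha_{jL}I_j$. The martingale $\sum_j\alpha_{jL}(I_j-p_j)$ converges, so $\sum_j\alpha_{jL}I_j=\infty$ almost surely. Thus (A3) holds, and Theorem 4.2 applies.

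For Algorithm 3, only the noise series of an entry $Q(h,a)$ needs a new justification. On a visit, $\beta_k=\alpha_k$, and $\xi_k$ is the sampled target minus $EB_{\pi_k}U_k(h,a)$.

Group the terms by episode. An episode starting at iteration $k_j$ visits $h$ at most once, at iteration $k_j+|h|$, and does not change the entries at the children of $h$ before then. Its actions depend only on its observable history, the table $Q_{k_j}$, and independent randomization. Given the earlier episodes and a visit to $(h,a)$, the state therefore has law $\Pr(\cdot\mid h)$.

The grouped terms are thus martingale differences, with conditional variances at most a constant times $\alpha_{k_j+|h|}^2(1+\mu_{k_j}(h)^2)$. These are summable under the induction hypothesis, and the rest of the proof is unchanged. □

### A.2 PROOF OF PROPOSITION 5.1 (FAILURE ON INFINITE TABLES)

We construct a chain in which a temporary change of greedy action causes another change two steps closer to the root. Deeper histories start such cascades at later and later times.

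*Proof.* Let $M$ be a large integer and $\gamma=1/M$. Constants in $O(\cdot)$ do not depend on $M$ or on depth. Put $(b_1,b_2)=(\frac13,\frac23)$ and $(c_1,c_2)=(2,-1)$, so that $\sum_ib_ic_i=0$. Define
$$\varphi(\tau)\doteq\sum_ib_ic_ie^{-b_i\tau}=\tfrac23\big(e^{-\tau/3}-e^{-2\tau/3}\big),\qquad\theta\doteq\varphi(\tfrac12)\in(0,1).$$
Note that $\varphi'>1/20$ on $[0,1]$.

**The POMDP** The state consists of the parity of the depth and a hidden index $i$, drawn with probability $b_i$ at the start of the episode. Observations reveal only termination. There are $M$ actions.

- The action *go* pays 0 and continues. Every other action ends the episode.
- At even depth, the action *stop* pays $c_i+\gamma^2\theta$.
- All remaining moves pay $-1$.

There is one non-terminal history at each depth $d$, which we denote by $d$. The unique optimal policy stops at even depths and goes at odd depths, and $Q^*(0,\mathrm{go})=\gamma^4\theta$. Transitions are deterministic, so $w_k=v_k=0$.

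Initialize the entries of terminating moves at their true values, which they then keep. Set $U_0(d,i,\mathrm{go})=2\gamma c_i$ for odd $d$, and set all other *go* entries of both tables to zero. Then $Q_0=EU_0$. By induction, all *go* entries stay in $[-4\gamma,4\gamma]$, so *go* is always greedy at odd depths.

Define the variables of *level* $n$ by
$$m_n^i\doteq U(2n+1,i,\mathrm{go})/\gamma,\qquad x_n\doteq Q(2n,\mathrm{go})/\gamma^2,$$
and let $V_n^i$ be the entry of $U(2n,i,\cdot)$ at the greedy action. The target of $m_n^i$ is $V_{n+1}^i$, and the target of $x_n$ is $\sum_ib_im_n^i$. All these quantities lie in $[-4,4]$, and
$$V_n^i=c_i+O(1/M)\ \text{ if }x_n<\theta,\qquad V_n^i=O(1/M)\ \text{ if }x_n>\theta. \tag{6}$$

**Averaging the Visits** Let episode $j\ge0$ start at iteration $k_j$. Put $\lambda_j\doteq\alpha_{k_j}\le1/(j+1)$ and $t_j\doteq\sum_{l<j}\lambda_l$. Episode lengths are i.i.d. geometric, so $t_j\to\infty$ by the law of large numbers.

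A variable $X\in\{m_n^1,m_n^2,x_n\}$ at depth $d$, with target $Y$, changes over episode $j$ by $\alpha_{k_j+d}I_j(Y_j-X_j)$. Here $X_j,Y_j$ are the values at the start of the episode, and $I_j$ is the visit indicator, multiplied by $b_i$ in the case of $x_n$. The variable $I_j$ is independent of earlier episodes. With $\ell_n\doteq M^{2n+2}$ and $\kappa\doteq5M/9$, its mean is
$$p=b_i/\ell_n\ \text{ for }m_n^i,\qquad p=\kappa/\ell_n\ \text{ for }x_n.$$
The change in $X$ differs from $p\lambda_j(Y_j-X_j)$ by
$$\lambda_j(I_j-p)(Y_j-X_j)-(\lambda_j-\alpha_{k_j+d})I_j(Y_j-X_j).$$
The first term is a martingale difference with variance at most $64p/(j+1)^2$. The second has mean absolute value at most $8dp/(j+1)^2$. Hence the tail sums $\rho_j$ of these differences exist and tend to zero almost surely. Doob's $L^2$ maximal inequality gives $\mathbb E\sup_j|\rho_j|=O(\sqrt p+dp)$, which is summable over all the variables. The same decomposition without the factor $Y_j-X_j$, applied to any triple, proves (A3).

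Set $X(t)=X_j$ on $[t_j,t_{j+1})$, and let $\tilde X$ interpolate the points $(t_j,X_j+\rho_j)$ linearly. On that interval, $\tilde X'=p(Y-X)$ and $|\tilde X-X|\le|\rho_j|+8p\lambda_j$. Almost surely, there are therefore $n_0$ and $T_0$ such that
$$|\tilde X(t)-X(t)|\le M^{-4}\quad\text{whenever }n\ge n_0\text{ or }t\ge T_0. \tag{7}$$
Fix such a sample path, and put $\tilde y_n\doteq\sum_ib_i\tilde m_n^i$. In the *local time* $\tau=(t-T)/\ell_n$ about any origin $T$, and wherever (7) applies,
$$(\tilde m_n^i)'=b_i(V_{n+1}^i-\tilde m_n^i)+O(1/M),\qquad\tilde x_n'=\kappa(\tilde y_n-\tilde x_n)+O(1/M). \tag{8}$$

Say that level $n$ *rises from $T$* if $|\tilde y_n-\varphi|$ and $|\tilde y_n'-\varphi'|$ are at most $K/M$ for almost all $\tau\in[\frac18,1]$. Steps 1 and 3 below produce absolute constants that do not depend on $K$. We take $K$ larger than these, and then take $M$ sufficiently large.

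**Step 1: Every level $N\ge n_0$ rises from 0.** During $0\le t\le\ell_N$, the function $\tilde x_{N+1}$ moves by at most $8\kappa\ell_N/\ell_{N+1}=O(1/M)$. Thus $x_{N+1}<\theta$ throughout. Solving (8) from the initial value $2c_i+O(1/M)$, using (6), gives
$$\tilde m_N^i=c_i+c_ie^{-b_i\tau}+O(1/M)\quad\text{on }[0,1].$$
Substitution in (8) gives the matching estimate for the derivative. Averaging with weights $b_i$ proves the claim.

**Step 2: A rise changes the greedy action sharply.** Suppose that level $n$ rises from $T$, with $T+\ell_n/8\ge T_0$. Let $G\doteq\kappa(\tilde y_n-\tilde x_n)-\varphi'$. By (8), $G'=-\kappa G+O(1)$ on $[\frac18,1]$, and $G(\frac18)=O(M)$. Hence $G=O(1/M)$ on $[\frac14,1]$, and on that interval
$$\tilde x_n=\varphi+O(1/M),\qquad\tilde x_n'=\varphi'+O(1/M)>1/40.$$
So $\tilde x_n$ crosses $\theta$ exactly once there, at some $\tau_*\in(\frac38,\frac58)$. By (7),
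$$x_n<\theta\ \text{ on }[\tfrac14,\tau_*-M^{-3}],\qquad x_n>\theta\ \text{ on }[\tau_*+M^{-3},1]. \tag{9}$$

**Step 3: If $n\ge1$, level $n-1$ then rises from $T+\tau_*\ell_n$.** Local time at level $n-1$ runs $M^2$ times faster. In that time, (6) and (9) give
$$V_n^i=c_i+O(1/M)\ \text{ on }[-M^2/8,-1/M],\qquad V_n^i=O(1/M)\ \text{ on }[1/M,1].$$
Both intervals lie after $T_0$. By (8), $\tilde m_{n-1}^i$ equals $c_i+O(1/M)$ at the end of the first interval, and changes by $O(1/M)$ across the gap. On the second interval it therefore equals $c_ie^{-b_i\tau}+O(1/M)$. As in Step 1, substitution and averaging prove the claim.

Finally, start from any sufficiently large $N$, and repeat Steps 2 and 3 down to level 0. By (9), $x_0>\theta$ at some time after $\ell_N/8$. Since $N$ is arbitrary, $Q_k(0,\mathrm{go})>\gamma^2\theta$ infinitely often, whereas $Q^*(0,\mathrm{go})=\gamma^4\theta$. □

### A.3 PROOF OF PROPOSITION 5.2 (CRITERION FOR INFINITE TABLES)

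*Proof.* Necessity follows from $Q^*=EU^*$.

For sufficiency, note that there are countably many entries and that the noise variances are bounded. Almost surely, Lemma 4.1 therefore applies to every entry. The targets are bounded, so $e\doteq\sup_{h,a}\limsup_k|Q_k(h,a)-Q^*(h,a)|$ is finite. Conditioning on $o$ and using $Q_k-EU_k\to0$ gives
$$\begin{aligned}EB_{\pi_k}U_k(h,a)&=\mathbb E_{s\mid h}[R(s,a)]+\gamma\,\mathbb E_{o\mid h,a}\big[EU_k(hao,\pi_k(hao))\big]\\&=\mathbb E_{s\mid h}[R(s,a)]+\gamma\,\mathbb E_{o\mid h,a}\big[\max_{a'}Q_k(hao,a')\big]+o(1).\end{aligned}$$
Subtracting the Bellman optimality equation for $Q^*$ and applying Lemma 4.1 yields $e\le\gamma e$, so $e=0$.

Consequently, (5) holds for all large $k$ at each fixed history. By Lemma 4.1, the finite quantity $e'\doteq\sup_{h,s,a}\limsup_k|U_k(h,s,a)-U^*(h,s,a)|$ satisfies $e'\le\gamma e'$, so $e'=0$. □
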